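# Attainable Rates of Memoryless Continuous Stochastic Approximation at the End of a Plateau of the Regression Function

Claude

*Autonomous unpublished manuscript*

A regression function, observed with Gaussian white noise, vanishes on an interval ending at an unknown point $\theta$ and grows like $\rho(x-\theta)$ beyond it. We ask how fast $\theta$ can be approached by a procedure with continuous paths which remembers only the time and its current position. Under a mild lower restriction on the rate $\varepsilon(t)$, this rate is attainable in probability if and only if $\int^\infty \varepsilon\,\rho^2(\kappa\varepsilon)\,dt=\infty$ for some $\kappa$, and Sorour's procedure then attains it. For growth of order $k\ge1$ the best exponent is thus $1/(2k+1)$, whereas one stored random bit gives $1/(2k)$ up to a logarithm. For Sorour's procedure we also obtain the corresponding test for almost sure rates, the best rate in the $p$-th mean (for power growth and an infinite plateau), and an exponential limit law.

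## 1. INTRODUCTION

Let an experimenter who stands at the point $X(t)$ observe

$$dY(t)=r(X(t)-\theta)\,dt+\sigma(t,X(t))\,d\zeta(t),$$

where $\zeta$ is a Wiener process, $r(y)\le0$ for $y\le0$ and $r(y)>0$ for $y>0$. To find $\theta$, Sorour [9], following Friedman [1], added a vanishing shift $\delta(t)$ to the Robbins–Monro procedure:

$$dX(t)=-a(t)\,\big(dY(t)-\delta(t)\,dt\big).\tag{1.1}$$

The shift is needed when $r$ has a *plateau*, that is, vanishes on an interval to the left of $0$. Sorour proved convergence with probability one in this case too. His theorems on mean square convergence and asymptotic normality, however, assume that $r$ is strictly negative just to the left of $0$, and so exclude a plateau.

We ask which rates are possible on a plateau, and whether anything is gained by passing from (1.1) to the general memoryless procedure

$$dX(t)=b(t,X(t))\,dt-a(t,X(t))\,dY(t),\qquad X(t_0)=x_0 .\tag{1.2}$$

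Let $r$ be comparable with $\rho$ to the right of $0$. We prove that a procedure (1.2) can have error $O_P(\varepsilon(t))$ for every $\theta$ only if

$$\int^\infty\varepsilon(t)\,\rho^2(\kappa\varepsilon(t))\,dt=\infty\quad\text{for some }\kappa\ge1 .\tag{1.3}$$

Conversely, (1.1) attains every such rate which satisfies the lower restriction **E** of Section 3. For $r(y)=\max(y,0)$, for instance, $(t\log t)^{-1/3}$ is attainable and $(t\log^2t)^{-1/3}$ is not, even if $r$ is known. At a simple root, by contrast, the memoryless Robbins–Monro procedure has the rate $t^{-1/2}$ [7].

The end of a plateau was estimated from a non-sequential design by Mallik, Banerjee and Sen [6]. For growth of order $k$ they obtain the optimal exponent $1/(2k+1)$. By (1.3), no procedure (1.2) improves this exponent, although it chooses its design sequentially. Yu, Banerjee and Ritov [10] reach $1/(2k)$, up to logarithms, by a bisection method with memory, but they require a strict change of sign.

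A vanishing Tikhonov term plays a role similar to that of $\delta$. Kassing, Weissmann and Döring [4] give upper bounds for it under power schedules. Closest in form to our theorem is the series test of Li, Chen and Wang [5] for time-uniform bounds on the objective values of convex stochastic gradient descent. It concerns deterministic steps, while in (1.2) the gain and the drift may depend on the position on arbitrarily fine scales. We know of no earlier lower bound of this kind.

The proof rests on the fact that continuous Markov paths cannot overtake one another. The procedure must be able to rest near every possible value of $\theta$. Hence a path lost on the plateau needs a time of order $\rho^{-2}(\varepsilon)$ to advance by $\varepsilon$. Condition (1.3) says that such a path can still cover any distance.

## 2. BASIC ASSUMPTIONS AND NOTATIONS

Time runs over $[t_0,\infty)$, $t_0>0$, and $\mathfrak F_t$ is the filtration of $\zeta$. The letters $c,C$ stand for positive constants whose values may change. The following assumptions and notations apply throughout.

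(i) The function $r$ is locally Lipschitz and of at most linear growth. It satisfies $r(y)\le0$ for $y\le0$ and $r(y)\ge\rho(y)$ for $y>0$. Here $\rho$ is continuous and nondecreasing, $\rho(0)=0$, and $\rho(y)>0$ for $y>0$. We put $r^*(y)=\max_{|z|\le y}|r(z)|$.

(ii) The function $\sigma$ is continuous, it is locally Lipschitz in $x$ uniformly for bounded $t$, and $0<\sigma_1\le\sigma\le\sigma_2$.

(iii) A *memoryless procedure* is (1.2) with Borel coefficients of arbitrary signs. Uniformly for bounded $t$, they are locally Lipschitz in $x$, $a$ is bounded, and $b$ has at most linear growth. The coefficients and $x_0$ may depend on $r$ and $\sigma$, but not on $\theta$. A *shifted procedure* is the special case (1.1) with positive continuous $a(t)$ and $\delta(t)$.

(iv) The solution of (1.2) is $X^\theta(t)$, and $\varphi^\theta_{s,t}(x)$ is the solution started from $x$ at time $s$. The superscript $\infty$ refers to the equation with $r$ replaced by $0$.

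(v) A *rate* is a positive, continuous, nonincreasing function $\varepsilon(t)\to0$. A procedure *attains* it in probability, almost surely, or in the $p$-th mean if, for every $\theta$, the ratio $|X^\theta(t)-\theta|/\varepsilon(t)$ is bounded in that sense as $t\to\infty$.

(vi) For a shifted procedure we write $\ell=a/\delta$ and

$$A(s,t)=\int_s^ta\delta\,du,\qquad V(s,t)=\int_s^ta^2\,du,\qquad M(s,t)=-\int_s^ta\,\sigma(u,X(u))\,d\zeta .$$

In proofs which involve only one value of $\theta$, the origin is placed at $\theta$.

## 3. CONDITIONS AND PRELIMINARIES

Each statement below names those of the following conditions which it uses.

*Conditions on the regression function*

**R1:** For some $L,K>0$ we have $r=0$ on $[-L,0]$ and $r(y)\le\rho(Ky)$ on $[0,L]$.

**R2:** $\rho(y)=B\min(y,1)^k$, where $B>0$ and $k\ge1$.

**R3:** $r(y)=0$ for all $y\le0$.

*Condition on the rate*

**E:** $t\,\rho^2(\kappa\varepsilon(t))/\log^3(1/\varepsilon(t))\to\infty$ for some $\kappa\ge1$.

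Under **R2** this only says that $\varepsilon$ is of larger order than $(t^{-1}\log^3t)^{1/(2k)}$.

*Conditions on $a(t)$ and $\delta(t)$*

**A1:** $A(t_0,\infty)=\infty$, $\ell$ is nonincreasing, and there is a locally absolutely continuous rate $w$ such that, for large $t$,

$$\ell\le w,\qquad 2\delta\le\rho(w),\qquad |w'|\log(1/w)\le a\delta/2 .$$

**A2:** $\delta(t)/\rho(c\,\ell(t))\to0$ for every $c>0$.

*Condition on the noise*

**C1:** $\sigma(t,x)\to\sigma_0$ as $t\to\infty$, $x\to\theta$.

We use the standard theory of stochastic equations [3]. The solutions of (1.2) are strong, unique and strongly Markov, and they are continuous in probability with respect to $\theta$. Two solutions of one equation, driven by the same $\zeta$, coincide after they meet, and so they keep their order. A continuous martingale $N$ with $N(0)=0$ and quadratic variation at most $v$ satisfies

$$\mathsf P(\sup|N|\ge z)\le2\exp(-z^2/(2v)).\tag{3.1}$$

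Let $\mathsf Q$ be the Girsanov measure under which $\zeta+\int f\,du$ is a Wiener process, where $\int f^2du\le\Lambda$ for a constant $\Lambda$. The inequalities of Pinsker and Schwarz give, for every event $G$,

$$|\mathsf P(G)-\mathsf Q(G)|\le\tfrac12\sqrt\Lambda,\qquad \mathsf P(G)\ge e^{-\Lambda}\,\mathsf Q(G)^2 .\tag{3.2}$$

The first lemma is a form of the usual reflection bound from queueing theory.

**Lemma 3.1.** Consider a shifted procedure on $[T,t]$ with $\ell$ nonincreasing. Let $w$ be positive and continuous, with $2\delta(u)\le\rho(w(u))$ and $w(u)-w(t)\le A(u,t)/2$ for $u\in[T,t]$. Put

$$R=\max_{T\le u\le t}\big(|M(u,t)|-A(u,t)/2\big).$$

Then, pathwise,

$$|X(t)-\theta|\le w(t)+R+\big(|X(T)-\theta|-A(T,t)/2\big)^+ .\tag{3.3}$$

Let $u_z$ be the least $u\ge T$ with $A(u,t)\le z$, and let $c_0=1/(128\sigma_2^2)$. For $y>0$, with sums over $z=2y,4y,8y,\dots$,

$$\mathsf P(R>y)\le2\sum_z\exp\Big(-\frac{c_0z^2}{V(u_z,t)}\Big)\le2\sum_z\exp\Big(-\frac{c_0z}{\ell(u_z)}\Big).\tag{3.4}$$

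*Proof.* The drift of $X$ is at most $-a\delta$ when $X>w$, and at least $a\delta$ when $X<0$. Suppose that $X(t)>w(t)$, and let $u$ be the last time in $[T,t]$ with $X(u)=w(u)$. Then

$$X(t)\le w(u)-A(u,t)+M(u,t)\le w(t)+R.$$

If there is no such time, then $X(t)\le X(T)-A(T,t)/2+R$. When $X(t)<0$ we argue in the same way from the last zero. This proves (3.3).

If $R>y$, choose $u$ with $|M(u,t)|>y+A(u,t)/2$, and take the least $z$ in the list with $A(u,t)\le z$. Then $|M(u,t)|>z/4$, so $|M(u_z,\cdot)|$ exceeds $z/8$ somewhere on $[u_z,t]$. Now apply (3.1), and then $V(u_z,t)=\int_{u_z}^t\ell\,a\delta\,du\le z\,\ell(u_z)$. ∎

**Lemma 3.2.** Under **A1**, $X(t)-\theta=O_P(w(t))$.

*Proof.* Fix $T$ beyond which **A1** holds and $\log(1/w)\ge1$. The last term of (3.3) is eventually zero. Take $y=Nw(t)$ in (3.4), fix $z_0\in(0,1)$, and divide the last sum into three parts.

The terms with $w(u_z)\le2w(t)$ contribute at most $\sum_{m\ge0}\exp(-c_02^mN)$.

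If $w(u_z)>2w(t)$, then **A1** gives

$$z\ge A(u_z,t)\ge2\big(w(u_z)-w(t)\big)\log\frac1{w(u_z)}\ge w(u_z)\log\frac1{w(u_z)} .$$

Hence $w(u_z)\le z$ and $z/\ell(u_z)\ge\log(1/z)$. Such terms with $z\le z_0$ contribute at most $\sum_{z\le z_0} z^{c_0}\le Cz_0^{c_0}$.

The contribution of $z>z_0$ tends to zero as $t\to\infty$. Indeed, $\ell(u_z)\to0$ uniformly for $z\le A(T,t)/2$. For larger $z$ we use $\ell(u_z)\le\ell(T)$ and $A(T,t)\to\infty$.

It remains to take $z_0$ small and $N$ large. ∎

## 4. THEOREMS ON THE RATE OF CONVERGENCE

The next lemma is the main step. Its hypothesis concerns only one-dimensional distributions. It therefore allows short excursions to distant points, where the observations are much more informative. We remove these excursions by clipping the paths. The clipped paths are controlled by Ottaviani's maximal argument read backwards in time, a device suggested by Siegmund's duality between reflection and absorption [8].

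**Lemma 4.1.** Let a memoryless procedure, a point $x$, a number $h>0$ and times $s<t$ be given, with

$$(t-s)\,r^*(5h)^2\le\sigma_1^2/25 .\tag{4.1}$$

Suppose that $\mathsf P(|X^\theta(u)-\theta|>h)\le1/11$ for all $u\in[s,t]$ and all $\theta\in[x-4h,x+4h]$. Then

$$\mathsf P\Big(\max_{s\le u\le t}|\varphi^\infty_{s,u}(x)-x|>5h\Big)\le\frac12 .$$

*Proof.* Put $H=x+5h$, $\theta_1=x+h$, $\theta_2=x+4h$, and $u_i=s+i(t-s)/m$ for $0\le i\le m$. The *clipped $\theta$-process* follows (1.2) with parameter $\theta$ between the times $u_i$. At each $u_i$ it is moved to the nearest point of $[x,H]$. Let $Z^\theta_{i,y}$ be its value at time $t$ when it starts from $y$ at time $u_i$.

*Step 1.* Define

$$G_i=\{\varphi^{\theta_1}_{u_i,t}(x)>x+2h\},\qquad G_i'=G_i\setminus\bigcup_{j>i}G_j .$$

The event $G_i'$ depends only on the increments of $\zeta$ after $u_i$. It is therefore independent of $\{X^{\theta_1}(u_i)\ge x\}$, which has probability at least $10/11$. On the intersection of these two events, preservation of order gives $X^{\theta_1}(t)>\theta_1+h$. The $G_i'$ are disjoint, so

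$$\tfrac{10}{11}\,\mathsf P\Big(\bigcup_i G_i\Big)\le\tfrac1{11}.$$

Start the clipped $\theta_1$-process from $x$ at time $s$, and let $u_i$ be the last grid time at which it equals $x$. Afterwards it is clipped only downwards, so its final value is at most $\varphi^{\theta_1}_{u_i,t}(x)$. This proves the first of the inequalities

$$\mathsf P(Z^{\theta_1}_{0,x}>x+2h)\le\tfrac1{10},\qquad \mathsf P(Z^{\theta_2}_{j,H}<x+3h)\le\tfrac1{10}\quad(0\le j\le m).\tag{4.2}$$

The second is its mirror image, since $\theta_2+h=H$ and $\theta_2-h=x+3h$.

*Step 2.* The coefficients are bounded on $[s,t]\times[x-h,H+h]$. By (3.1), a clipped process leaves $[x-h,H+h]$ with probability at most $Cme^{-cm}$, uniformly in its starting data. In this interval $|r(\cdot-\theta_1)|$ and $|r(\cdot-\theta_2)|$ are at most $r^*(5h)$. Truncating $r$ at $\pm r^*(5h)$ therefore changes the probabilities in (4.2) by $o(1)$ as $m\to\infty$.

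By (3.2) and (4.1), removing the truncated function altogether changes them by at most a further $1/10$. Thus, uniformly in $j$,

$$\mathsf P(Z^\infty_{0,x}>x+2h)\le\tfrac15+o(1),\qquad \mathsf P(Z^\infty_{j,H}\ge x+3h)\ge\tfrac45-o(1).$$

*Step 3.* Let $q_m$ be the probability that $\varphi^\infty_{s,u_i}(x)\ge H$ for some $i$. The clipped $\infty$-process started from $x$ is not below $\varphi^\infty_{s,\cdot}(x)$ before the first grid time at which it equals $H$. Hence such a grid time exists with probability at least $q_m$. The Markov property at that time yields

$$q_m\big(\tfrac45-o(1)\big)\le\tfrac15+o(1).$$

Letting $m\to\infty$, we find that $\varphi^\infty_{s,\cdot}(x)$ exceeds $x+5h$ on $[s,t]$ with probability at most $1/4$. The sign of $r$ has not been used. The same argument with the parameters $x-h$ and $x-4h$ therefore bounds the probability of falling below $x-5h$. ∎

**Theorem 4.1.** (a) Let **R1** hold. If a memoryless procedure satisfies $X^\theta(t)-\theta=O_P(\varepsilon(t))$ for each $\theta$ in some nondegenerate interval, then (1.3) holds.

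(b) Let the rate $\varepsilon$ satisfy **E** and (1.3). Then a shifted procedure, with $a$ and $\delta$ depending only on $\rho$ and $\varepsilon$, attains $\varepsilon$ in probability from every starting point.

*Proof.* (a) For an integer $N>t_0$, let $\Theta_N$ be the set of those $\theta$ for which

$$\mathsf P\big(|X^\theta(t)-\theta|>N\varepsilon(t)\big)\le1/11\quad\text{for all }t\ge N .$$

The left side is lower semicontinuous in $\theta$, so $\Theta_N$ is closed. These sets cover the given interval. By Baire's theorem, one of them contains a subinterval $[\alpha-3d,\alpha+3d]$, and we may take $0<5d\le L$.

Let $T_j=\inf\{t\ge N:N\varepsilon(t)\le2^{-j}\}$. Divide $[T_j,T_{j+1}]$ into the least number $n_j$ of equal blocks satisfying (4.1) with $h=2^{-j}$. Since $2^{-j}\le2N\varepsilon$ on $[T_j,T_{j+1})$,

$$n_j2^{-j}\le2^{-j}+C\int_{T_j}^{T_{j+1}}\varepsilon\;r^*(10N\varepsilon)^2\,dt .$$

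Suppose that (1.3) fails. By **R1**, $\sum n_j2^{-j}<\infty$. Choose $j_0$ with

$$5\cdot2^{-j_0}\le d,\qquad 12\sum_{j\ge j_0}n_j2^{-j}\le d/2,$$

and put $T=T_{j_0}$.

For $|y-\alpha|\le d$, let $Z$ be the process $\varphi^\infty_{T,\cdot}(y)$, stopped on reaching $\alpha\pm2d$. Take a block of level $j\ge j_0$, and count the successive displacements of $Z$ by $6\cdot2^{-j}$ which are completed in it. Lemma 4.1 applies from every time in the block and every point of $[\alpha-2d,\alpha+2d]$. By the strong Markov property, the count is at least $m$ with probability at most $2^{-m}$. The maximal displacement of $Z$ in the block therefore has expectation at most $12\cdot2^{-j}$.

Summing over the blocks gives $\mathsf E\sup_{t\ge T}|Z(t)-y|\le d/2$. Consequently

$$\mathsf P\big(|\varphi^\infty_{T,t}(y)-\alpha|<2d\ \text{ for all }t\ge T\big)\ge\tfrac12 .\tag{4.3}$$

Now let the true parameter be $\theta^*=\alpha+3d$. Since $r(\cdot-\theta^*)$ vanishes on $[\alpha-2d,\alpha+2d]$, inequality (4.3) also holds for $\varphi^{\theta^*}$.

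We have $|X^\alpha(T)-\alpha|\le d$ with positive probability. The processes $X^\alpha$ and $X^{\theta^*}$, stopped on leaving any bounded interval, have equivalent laws on $[t_0,T]$ by Girsanov's theorem. Hence $|X^{\theta^*}(T)-\alpha|\le d$ with positive probability as well. It follows that, with positive probability, $X^{\theta^*}(t)\le\theta^*-d$ for all $t\ge T$. This contradicts the convergence of $X^{\theta^*}(t)$ to $\theta^*$ in probability.

(b) We give a construction which will also serve for Theorem 4.2. Let $\lambda(w)=1$ here; there we shall take $\lambda(w)=\log(1/w)$. In both cases

$$g(w)=w\rho^2(w)/\lambda(w)$$

increases on $(0,1/4]$. Choose $\kappa$ so large that **E** holds and $\int^\infty g(\kappa\varepsilon)\,dt=\infty$. For $j\ge3$ put

$$T_j=\inf\{t\ge t_0:\kappa\varepsilon(t)\le2^{-j}\},\qquad P_j=\min\big\{1,\tfrac18(T_{j+1}-T_j)\,g(2^{-j})\big\}+2j\,2^{-j}.$$

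Then $\sum P_j=\infty$ and $P_j\le2$.

Start with $w(t_0)=1/4$. In stage $j=3,4,\dots$ let $w$ fall from $2^{1-j}$ to $2^{-j}$ according to the equation $w'=-2^{-j}g(w)/(4P_j)$. Define

$$\delta=\rho(w)/2,\qquad a=w\delta/\lambda(w).\tag{4.4}$$

Then $\ell=w/\lambda(w)$ and $a\delta=g(w)/4$, so $A$ increases by $P_j$ during stage $j$. As $a\delta$ is bounded, the stages fill $[t_0,\infty)$. In stage $j$ we have $|w'|\le a\delta/(2j)$ and $\log(1/w)\le j$. Thus **A1** holds.

The duration of stage $j$ is at most

$$\frac{4P_j}{g(2^{-j})}\le\frac{T_{j+1}-T_j}2+\frac{8j^2}{\rho^2(2^{-j})} .$$

So stage $j$ ends no later than $t_0+T_{j+1}/2+8j^3\rho^{-2}(2^{-j})$. By **E**, applied at $t=T_{j+1}$, this is at most $T_{j+1}$ for large $j$. Therefore $w\le2^{-j}\le4\kappa\varepsilon$ on $[T_{j+1},T_{j+2})$. Hence $w=O(\varepsilon)$, and Lemma 3.2 finishes the proof. ∎

For shifted procedures we can treat two stronger modes of convergence as well. The lower bounds use anti-concentration on blocks, as does the necessity proof in [5].

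Given a rate $h(t)$, a time $s_0$ and constants $K_1,K_2$, put $h_n=h(s_n)$. Let $s_{n+1}$ be the time $t$ at which

$$A(s_n,t)+V(s_n,t)^{1/2}=K_1h_n ,$$

as long as such a time exists. Put

$$\Lambda_n=\sigma_1^{-2}(s_{n+1}-s_n)\,r^*(K_2h_n)^2 .$$

Call the $n$-th block *regular* if $h_{n+1}\ge h_n/2$. The sum of $h_n$ over the irregular blocks is at most $2h_0$. For a regular block,

$$h_n\Lambda_n\le2\sigma_1^{-2}\int_{s_n}^{s_{n+1}}h\;r^*(2K_2h)^2\,dt .\tag{4.5}$$

**Lemma 4.2.** There are $K_1,K_2,p_0>0$, depending only on $\sigma_1$ and $\sigma_2$, such that for every shifted procedure and every completed block

$$\mathsf P\big(|X(s_{n+1})-\theta|>h_n\mid\mathfrak F_{s_n}\big)\ge p_0e^{-\Lambda_n}\quad\text{on }\{|X(s_n)-\theta|\le h_n\}.$$

*Proof.* We work conditionally on $\mathfrak F_{s_n}$. Let $\mathsf Q$ correspond to $f=r(X)\,1\{|X|\le K_2h_n\}/\sigma$ on the block. Until $|X|$ reaches $K_2h_n$ we have $X(u)=X(s_n)+D(u)$, where $D(u)-A(s_n,u)$ is a $\mathsf Q$-martingale on the whole block. Its quadratic variation lies between $\sigma_1^2V(s_n,u)$ and $\sigma_2^2V(s_n,u)$. Hence

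$$\mathsf E_{\mathsf Q}D(s_{n+1})^2\ge cK_1^2h_n^2,\qquad \mathsf E_{\mathsf Q}D(s_{n+1})^4\le CK_1^4h_n^4 .$$

Fix $K_1$ with $cK_1^2\ge8$. The Paley–Zygmund inequality gives $\mathsf Q(|D(s_{n+1})|>2h_n)\ge2p_1$ for a constant $p_1>0$. By Doob's inequality, $\mathsf Q(\max|D|\ge(K_2-1)h_n)\le p_1$ if $K_2$ is large. So $\mathsf Q(|X(s_{n+1})|>h_n)\ge p_1$, and (3.2) gives the assertion with $p_0=p_1^2$. ∎

From now on $K_1,K_2$ are the constants of this lemma.

**Theorem 4.2.** Let **R1** and **E** hold. Some shifted procedure attains $\varepsilon$ almost surely if and only if

$$\int^\infty\frac{\varepsilon(t)\,\rho^2(\kappa\varepsilon(t))}{\log(1/\varepsilon(t))}\,dt=\infty\quad\text{for some }\kappa\ge1 .\tag{4.6}$$

*Proof. Necessity.* Choose $N$, and then a large $s_0$, so that $h=N\varepsilon$ satisfies $h_0<1/4$ and

$$\mathsf P\big(|X(t)|\le h(t)\text{ for all }t\ge s_0\big)>0 .\tag{4.7}$$

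We first show that there are infinitely many blocks and that $\sum h_n=\infty$. Otherwise $A(t_0,\infty)$ and $V(t_0,\infty)$ are finite. For large $T$, the event $A(T,\infty)+\sup_t|M(T,t)|<L/6$ then has probability at least $1/2$ given $\mathfrak F_T$. The diffusion is nondegenerate, so $X(T)\in(-2L/3,-L/3)$ with positive probability. If both events occur, $X$ stays in $(-5L/6,-L/6)$ for ever. This contradicts $X(t)\to0$.

By Lemma 4.2, the probability in (4.7) is at most $\prod(1-p_0e^{-\Lambda_n})$. Hence $\sum e^{-\Lambda_n}<\infty$, and the sum of $h_n$ over the blocks with $\Lambda_n<\log(1/h_n)$ is finite. So $\sum h_n$ diverges over the regular blocks with $\Lambda_n\ge\log(1/h_n)$. For such a block, (4.5) gives

$$h_n\le\frac{h_n\Lambda_n}{\log(1/h_n)}\le C\int_{s_n}^{s_{n+1}}\frac{h\;r^*(2K_2h)^2}{\log(1/(2h))}\,dt .$$

Summation and **R1** yield (4.6).

*Sufficiency.* Use (4.4) with $\lambda(w)=\log(1/w)$. As shown above, **A1** holds and $w=O(\varepsilon)$. Put $N=576\sigma_2^2$, and define $\tau_0=t_0<\tau_1<\cdots$ by

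$$A(\tau_n,\tau_{n+1})=A_n:=Nw(\tau_n).$$

We have $V(\tau_n,\tau_{n+1})\le\ell(\tau_n)A_n$. By (3.1), the oscillation of $M$ on $[\tau_n,\tau_{n+1}]$ exceeds $A_n/6$ with probability at most

$$2\exp\big(-A_n/(288\sigma_2^2\,\ell(\tau_n))\big)=2w(\tau_n)^2 .$$

Since $P_j\le2$, at most $C2^j$ of the times $\tau_n$ fall in stage $j$. These probabilities are therefore summable. So, for all $n$ beyond a random $n_0$, the oscillation is at most $A_n/6$. By **A1** we may also assume $A_n\le2A_{n+1}$ for $n\ge n_0$.

Let $u\le t$ lie in the intervals with indices $n$ and $m$, where $n_0\le n\le m$. Then

$$|M(u,t)|\le\tfrac16\sum_{i=n}^mA_i\le\tfrac12\big(A(u,t)+A_m\big).$$

Apply the pathwise bound (3.3) with $T=\tau_{n_0}$. We have $R\le A_m/2\le Nw(t)$, so $|X(t)|\le(N+1)w(t)$ for all large $t$. ∎

**Theorem 4.3.** Let **R1**, **R2** and **R3** hold, and put $\varepsilon_*(t)=(t\sqrt{\log t})^{-1/(2k+1)}$ for large $t$. For each $p\ge1$, some shifted procedure attains $\varepsilon_*$ in the $p$-th mean. For every shifted procedure and every $\theta$,

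$$\limsup_{t\to\infty}\ \mathsf E|X^\theta(t)-\theta|/\varepsilon_*(t)>0 .$$

*Proof. Upper bound.* Write $\bar t=t+D$, where $D$ is a large constant. Take $w(t)=\varepsilon_*(\bar t)$, $\delta=\rho(w)/2$ and $a=w\delta$. Then $\ell=w$ and

$$A(u,t)=\tfrac12B^2\Big(\sqrt{\log\bar t}-\sqrt{\log\bar u}\Big).$$

For large $D$, Lemma 3.1 applies with $T=t_0$. Moreover, $V(t_0,\infty)\to0$ as $D\to\infty$. The terms of (3.4) are of three kinds.

- If $\bar u_z\ge\bar t/2$, then $\ell(u_z)\le2w(t)$.
- If $\bar t^{\,1/2}\le\bar u_z<\bar t/2$, then $z\ge c/\sqrt{\log\bar t}$ and $V(u_z,t)\le z\,\bar t^{\,-1/(4k+2)}$.
- If $\bar u_z<\bar t^{\,1/2}$, then $z\ge\frac18B^2\sqrt{\log\bar t}$ and $V(u_z,t)\le V(t_0,\infty)$.

Fix $D$ large enough. In the last two cases we then have $c_0z^2/V(u_z,t)\ge z+(p+1)\log t$ for large $t$. Hence, for $y\ge w(t)$,

$$\mathsf P(R>y)\le Ce^{-c_0y/w(t)}+Ct^{-p}e^{-y}.$$

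It follows that $\mathsf ER^p=O(w(t)^p)$. The last term of (3.3) is deterministic and eventually zero.

*Lower bound.* Suppose that $\mathsf E|X(t)|=o(\varepsilon_*(t))$. Fix $\eta>0$ and form the blocks with $h=\eta\varepsilon_*$. Since $\mathsf P(|X(t)|>h(t))\to0$, Lemma 4.2 forces $\Lambda_n\ge1$ for every completed block, provided $s_0$ is large. On the $n$-th block, completed or not, $A$ increases by at most $K_1h_n$. By (4.5),

$$A(t_0,t)\le C_\eta+C\eta^{2k+1}\sqrt{\log t},$$

where $C$ does not depend on $\eta$. Therefore $z:=|x_0|+1+A(t_0,t)=o(\sqrt{\log t})$.

By **R3**, $X(t)\le x_0+A(t_0,t)+M(t_0,t)$. Put $V=V(t_0,t)$, which is bounded away from zero for large $t$. On $[t_0,t]$ apply (3.2) with

$$f=-\frac{(z+2\sigma_2\sqrt V)\,a}{V\sigma}.$$

Under $\mathsf Q$, the variable $M(t_0,t)$ has mean $-z-2\sigma_2\sqrt V$ and variance at most $\sigma_2^2V$. So $\mathsf Q(M(t_0,t)\le-z)\ge3/4$, and

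$$\mathsf E|X(t)|\ge\mathsf P(X(t)\le-1)\ge\tfrac9{16}\exp\big(-C(1+z^2/V)\big)=t^{-o(1)} .$$

This contradicts our supposition. ∎

**Example 4.1.** Let **R1**, **R2** and **R3** hold, and let $\varepsilon(t)=(t\log^\beta t)^{-1/(2k+1)}$ for large $t$. Condition **E** holds, and the three theorems give the following.

| Mode of convergence | Procedures | $\varepsilon$ is attainable exactly when |
|---|---|---|
| in probability | memoryless, or shifted | $\beta\le1$ |
| in the $p$-th mean, $p\ge1$ | shifted | $\beta\le1/2$ |
| almost surely | shifted | $\beta\le0$ |

**Remark 4.1.** By Theorem 4.1, the exponent $1/(2k+1)$ in the last two rows cannot be improved by any memoryless procedure. We have not determined whether dependence on $x$ can improve the logarithmic factors in those rows. The proof of Lemma 4.1 needs continuous paths, and we make no claim about recursions in discrete time.

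The absence of memory is essential in Theorem 4.1. One stored bit, which does not even depend on the observations, changes the exponent.

**Theorem 4.4.** Let **R2** hold. There are deterministic time windows, piecewise continuous functions $a,\delta$, and a switch $S(t)\in\{0,1\}$, set by an independent coin toss at the start of each window, such that the solution of

$$dX=-S(t)\,a(t)\,(dY-\delta(t)\,dt)$$

attains the rate $(t^{-1}\log^2t)^{1/(2k)}$ in probability.

*Proof.* For all large $n$, divide the epoch $[2^n,2^{n+1})$ into $n$ equal windows. Switch each of them on with probability $n^{-1/2}$. Before the first epoch let $S=0$.

In a window of epoch $n$ take $\delta=\rho(w)/2$ and $a=w\delta/n$. Here $w=1$ until $A$ has increased by $n$, which takes time $4n^2/B^2$. Afterwards

$$w'=-a\delta/2=-B^2w^{2k+1}/(8n).$$

The value $w_n$ at the end of the window is thus of order $(n^22^{-n})^{1/(2k)}$.

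Apply Lemma 3.1 to a window which is switched on. For $z\ge2w_n$,

$$n\,\ell(u_z)\le\min(1,\,w_n+z/2)\le\min(1,z).$$

So (3.4) gives $\mathsf P(R>w_n)\le Cne^{-c_0n}$. By the Borel–Cantelli lemma, all sufficiently late windows which are switched on satisfy

$$|X(\text{end})|\le2w_n+\big(|X(\text{start})|-n/2\big)^+ .$$

There are infinitely many such windows, and $X$ is constant between them. Hence eventually $|X(\text{end})|\le2w_n$.

Let $t$ lie in epoch $n+1$. With probability tending to one, its window is off and some window of epoch $n$ was on. Therefore $|X(t)|\le2\max(w_n,w_{n+1})$ with probability tending to one. ∎

## 5. THE ASYMPTOTIC DISTRIBUTION OF THE PROCEDURE

On a plateau the normal limit of [9] is replaced by a one-sided law, which does not depend on $r$.

**Theorem 5.1.** Let a shifted procedure satisfy **A1** with $w=\ell$, and let **A2**, **R1** and **C1** hold. Then the distribution of

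$$\frac{2\,\delta(t)}{\sigma_0^2\,a(t)}\,\big(\theta-X^\theta(t)\big)$$

converges to the exponential distribution with mean $1$.

*Proof.* Fix $S>1$, and define $s=s(t)$ by $A(s,t)=S\ell(t)$. Then $s\to\infty$. By **A1**,

$$\ell(s)-\ell(t)\le\frac{S\ell(t)}{2\log(1/\ell(s))},$$

so $\ell(s)/\ell(t)\to1$. For $0\le v\le S$ define $u(v)$ by $A(s,u(v))=v\ell(t)$, and put

$$U(v)=\frac{X(u(v))}{\ell(t)},\qquad F(v)=v+\frac{M(s,u(v))}{\ell(t)} .$$

Equation (1.1) becomes

$$U(v)=U(0)+F(v)-\int_0^v\frac{r(X(u(v')))}{\delta(u(v'))}\,dv' .\tag{5.1}$$

By Lemmas 3.1 and 3.2, $\max_{[s,t]}|X|=O_P(\ell(t))$. The quadratic variation of $F$ has the derivative $\sigma^2\ell(u(v))/\ell(t)$. By **C1** this tends to $\sigma_0^2$ in probability, uniformly in $v$. Hence $F$ converges in distribution in $C[0,S]$ to $v+\sigma_0W(v)$, where $W$ is a Wiener process.

Since $r\le0$ on the negative half-line, consideration of the last zero of $U$ gives

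$$U(S)\ge\min\Big\{U(0)+F(S),\ \min_{0\le v\le S}\big(F(S)-F(v)\big)\Big\}.\tag{5.2}$$

With probability tending to one, $X\ge-L$ on $[s,t]$, and then the integrand in (5.1) is nonnegative. Fix $\eta>0$. By **A2**, the integrand is at least $\Gamma_t$ wherever $U\ge\eta$, with deterministic $\Gamma_t\to\infty$. Considering the last visit of $U$ to the level $\eta$, we obtain

$$U(v)\le\max\Big\{U(0)+F(v)-\Gamma_tv,\ \ \eta+\max_{v'\le v}\big(F(v)-F(v')-\Gamma_t(v-v')\big)\Big\}.$$

As $U(0)$ and $F$ are tight, $\max_{1\le v\le S}U(v)\le\eta+o_P(1)$. By (5.1), $U(S)\le U(v)+F(S)-F(v)$ for every $v$. Therefore

$$U(S)\le\eta+o_P(1)+\min_{1\le v\le S}\big(F(S)-F(v)\big).\tag{5.3}$$

By time reversal, the minima over $v$ in (5.2) and (5.3) converge in distribution to the minima of $v+\sigma_0W(v)$ over $[0,S]$ and $[0,S-1]$, respectively. The asymptotic tightness of $U(0)$ given by Lemma 3.2 does not depend on $S$. Hence

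$$\lim_{S\to\infty}\limsup_{t\to\infty}\mathsf P\big(U(0)+F(S)<0\big)=0 .$$

Let $t\to\infty$, then $S\to\infty$ and $\eta\to0$. We find that $X(t)/\ell(t)=U(S)$ converges in distribution to $\min_{v\ge0}(v+\sigma_0W(v))$. The negative of this minimum is exponential with mean $\sigma_0^2/2$. ∎

**Corollary 5.1.** Let **R1**, **R2** and **C1** hold. Let $\varepsilon$ satisfy **E** and be attained in probability by some memoryless procedure. Then there is a shifted procedure, depending only on $k$ and $\varepsilon$, for which $\ell=O(\varepsilon)$ and the conclusion of Theorem 5.1 holds. In particular, for $0<q<1$ the interval

$$\Big[X(t),\ X(t)+\tfrac12\sigma_0^2\,\ell(t)\log(1/q)\Big]$$

covers $\theta$ with probability tending to $1-q$.

*Proof.* By Theorem 4.1, (1.3) holds. Choose a continuous nondecreasing function $\eta$, positive for $y>0$, with $\eta(0)=0$. Let it tend to zero so slowly that **E** and (1.3) remain true for

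$$\tilde\rho(y)=\eta(y)\min(y,1)^k.$$

Carry out the construction (4.4) with $\tilde\rho$ and $\lambda=1$. Then $\ell=w=O(\varepsilon)$ and $\delta=o(\ell^k)$. So **A1** and **A2** hold for $\rho$, whatever the value of $B$. ∎

**Example 5.1.** Let **R1**, **C1** and **R2** with $k=1$ hold. Take the schedules used in the normality theorem of [9]:

$$a(t)=a_0t^{-\alpha},\qquad\delta(t)=\delta_0t^{-\gamma},\qquad\tfrac12<\alpha<\tfrac23,\qquad\tfrac\alpha2<\gamma<1-\alpha .$$

Since $0<\alpha-\gamma<\gamma$ and $\alpha+\gamma<1$, conditions **A1** (with $w=\ell$) and **A2** hold. Thus $t^{\alpha-\gamma}(\theta-X(t))$ is asymptotically exponential with mean $a_0\sigma_0^2/(2\delta_0)$. At a simple root the same procedure is asymptotically normal on the smaller scale $t^{-\alpha/2}$ [9].
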